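\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Price of an Unknown Spectrum for OAMP in Coded Large Unitarily Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a coded large unitarily invariant system (LUIS) whose transmitter knows only that the spectrum of the sensing matrix lies in a given family. The known capacity results for orthogonal approximate message passing (OAMP) use a code matched to one spectrum. We ask what a single code can achieve on the whole family. We allow any receiver that accesses the $N\times N$ Haar factor through $o(N)$ matrix-vector products, which includes OAMP with any decoder. For bounded spectra and one codeword per matrix, we prove that the rate is at most the area of the intersection of the regions under the OAMP transfer curves. Neither state evolution nor the replica method is assumed. The bound holds for every finite constellation, and it is exact under a power constraint. In the latter case, two row-orthogonal systems with loads $1$ and $2$ and equal capacity $C$ nats have a best common rate of $C-\log\cosh(C/2)$, and the common rate tends to zero as the second load grows. At high rates, an unknown spectrum of condition number at most $\kappa$ costs $\log\kappa+O(\log\log\kappa)$. Staying within $\eps$ of capacity for all spectra in a fixed interval takes $\exp\Theta(\log^2(1/\eps))$ different codes, whereas $O(1/\eps)$ suffice under maximum-likelihood decoding.
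\end{abstract}

\section{Introduction}

Suppose that a codeword $\bm x\in\mathbb C^N$ is to be recovered from
\begin{equation}\label{Eqn:sys}
\bm y=\bm{Ax}+\bm n,
\end{equation}
where $\bm n$ is white Gaussian noise and the $M\times N$ sensing matrix has singular value decomposition $\bm A=\bm U^\He\bm\Sigma\bm V$. When $\bm V$ is Haar distributed and $N\to\infty$ at a fixed load $\beta=N/M$, \eqref{Eqn:sys} is called a large unitarily invariant system (LUIS). The transmitter does not know $\bm A$.

Orthogonal approximate message passing (OAMP) \cite{Ma}, or equivalently vector AMP \cite{Rangan}, alternates between a linear estimator (LE) for the channel and a non-linear estimator (NLE) for the signal. Liu, Liang and Ping \cite{LLP} showed that, when the two transfer curves cross once, the area under them is the constrained capacity predicted by the replica method. If state evolution (SE) remains valid with a decoder in the loop, OAMP attains this area with a code whose minimum mean squared error (MMSE) curve follows the boundary of the region. This matching principle was given earlier for AMP \cite{LLMP} and has since been applied to random multiplexing \cite{RM}.

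The LE curve determines the limiting spectrum of $\bm A^\He\bm A$. Exact matching therefore requires the transmitter to know that entire distribution. Under maximum-likelihood (ML) decoding, one number is enough: a single Gaussian code serves all channels whose capacity exceeds its rate \cite{Root}. Can a better code, or a better receiver of the OAMP kind, remove the dependence on the spectrum?

We show that it cannot. Our receivers have unlimited computing power, but may apply $\bm V$ or $\bm V^\He$ to a vector only $o(N)$ times. The results are listed below.
\begin{itemize}
\item The rate of a code that serves a family of bounded spectra is at most the area of the \emph{intersection} of their regions. Under a power constraint, this area is achievable (Theorem~\ref{The:main}).
\item Under a power constraint, the intersection can be an arbitrarily small fraction of capacity, even for two spectra (Theorem~\ref{The:load}). For square matrices at high rates, the loss grows by about one bit each time the permitted condition number doubles (Theorem~\ref{The:kappa}).
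\item A library of codes that stays within $\eps$ of the matched area, for all spectra in an interval, has size superpolynomial in $1/\eps$ (Theorem~\ref{The:library}).
\end{itemize}

Among related works, the channel dependence of curve-matched designs is a familiar problem and a motivation for spatial coupling \cite{Yedla}. Layered codes for channels of equal capacity were studied in \cite{Erez}, and integer forcing with Haar precoding over such channels in \cite{Domanovitz}. Our achievability proof uses the layering of \cite{Yuan}; see also \cite{Bustin} for the optimality of layering under MMSE constraints. Within the SE model, the area property of \cite{Guo,Bhattad} already suggests the intersection bound for OAMP. That argument says nothing about other receivers, or about codes for which SE fails.

The main work in this paper is a converse that covers both. The idea of reducing an iterative algorithm to Gaussian observations of the signal comes from the lower bounds for first-order methods in \cite{CMW,MW}. Those works treat matrices with independent entries, regular update functions and a fixed number of iterations. Likelihood-ratio bounds for adaptive matrix-vector queries appear in \cite{SER}. Here the signal is an arbitrary codeword, the decoder may be discontinuous, and the number of iterations may grow almost linearly in $N$.

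The converse counts applications of $\bm V$; it is not a bound on general computation. It also requires the whole codeword to pass through one Haar matrix. Codewords spread over several matrices, as in spatial coupling, are not covered.

\section{System Model and Preliminaries}

Logarithms are natural. After rotating and scaling $\bm y$, and adding or removing rows of pure noise, \eqref{Eqn:sys} becomes
\begin{equation}\label{Eqn:model}
\bm y=\bm\Lambda^{1/2}\bm{Vx}+\bm n,\qquad \bm n\sim\CN(\bm 0,\bm I_N),
\end{equation}
where $\bm\Lambda=snr\,\bm\Sigma^\He\bm\Sigma$ and $snr$ is the signal-to-noise ratio (SNR). We take $\bm\Lambda$ deterministic and bounded uniformly in $N$. The empirical distribution of its diagonal converges to a law $\mu$, called the \emph{spectrum}. A \emph{family} $\cF$ is a non-empty set of such systems, each named by its spectrum. The Gaussian capacity is $C(\mu)=\int\log(1+\lambda)\,d\mu(\lambda)$.

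A code of rate $R$ has, for each $N$, at least $e^{NR}$ equally likely messages. It does not depend on $\bm V$. It obeys one of two constraints, each with an un-coded MMSE curve $\phi$.
\begin{itemize}
\item \emph{Power constraint:} every codeword has $\|\bm x\|^2\le N$. We put $\phi(\rho)=1/(1+\rho)$.
\item \emph{Constellation constraint:} $P_X$ is a non-degenerate law with finite support and unit power. All entries lie in this support, and the law of a uniformly chosen entry of $\bm x$ tends to $P_X$. We put $\phi(\rho)={\rm mmse}\{x|\sqrt\rho x+z\}$, with $x\sim P_X$ and $z\sim\CN(0,1)$.
\end{itemize}
In both cases $\phi$ is non-increasing, $0<\phi(\rho)\le1/(1+\rho)$, and $\|\bm x\|^2\le P_0N$ for a constant $P_0$.

The information density of the code on the Gaussian channel $\bm r=\sqrt\rho\,\bm x+\bm z$, $\bm z\sim\CN(\bm0,\bm I)$, is
\begin{align}
\imath_\rho&=\log\frac{p(\bm r|\bm x)}{p(\bm r)}\nonumber\\
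&=-\log\E_{\bar{\bm x}}\,e^{-\rho\|\bm x-\bar{\bm x}\|^2-2\sqrt\rho\,{\rm Re}\,\bm z^\He(\bm x-\bar{\bm x})},\label{Eqn:dens}
\end{align}
where $\bar{\bm x}$ is an independent codeword. For a step $\Delta>0$, define the information curve of a codeword and its slope by
\[
i_{\bm x}(\rho)=\tfrac1N\E\{\imath_\rho|\bm x\},\quad
D_{\bm x}(\rho)=\frac{i_{\bm x}(\rho+\Delta)-i_{\bm x}(\rho)}{\Delta}.
\]

\begin{lemma}[Information Curves]\label{Lem:info}
We have $i_{\bm x}(0)=0$ and
\begin{subequations}
\begin{gather}
\Pr\{|\imath_\rho-Ni_{\bm x}(\rho)|>N\eps\,|\,\bm x\}\le2e^{-N\eps^2/(16\rho P_0)},\label{Eqn:conc}\\
|i_{\bm x}(\rho)-i_{\bm x}(\rho')|\le4P_0|\rho-\rho'|+4\sqrt{P_0|\rho-\rho'|},\label{Eqn:mod}\\
\E\{D_{\bm x}(\rho)\}\le\phi(\rho)+o(1).\label{Eqn:mean}
\end{gather}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
Since $\|\bm x-\bar{\bm x}\|^2\le4P_0N$, \eqref{Eqn:dens} is $4\sqrt{\rho P_0N}$-Lipschitz in $\bm z$. Gaussian concentration gives \eqref{Eqn:conc}. Comparing the exponents in \eqref{Eqn:dens} at $\rho$ and $\rho'$ gives \eqref{Eqn:mod}. By the I-MMSE identity \cite{Guo}, the derivative of $\E\{i_{\bm x}(\rho)\}=I(\bm x;\bm r)/N$ is the per-symbol MMSE of the code. This is non-increasing, and symbol-by-symbol estimation bounds it by $\phi(\rho)+o(1)$.
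\end{IEEEproof}

\section{OAMP and Transform-Limited Receivers}

Given a message $\bm u$ of precision $s$, the LE of OAMP computes
\[
\bm V^\He(\bm\Lambda+s\bm I)^{-1}(\bm\Lambda^{1/2}\bm y+s\bm{Vu}).
\]
The orthogonalization steps and the NLE do not involve $\bm V$. Each iteration thus uses $\bm V$ twice, which motivates the following class.

\begin{definition}
A receiver \emph{with $T$ transforms} is given the code, $\bm\Lambda$ and $\bm y$. It adaptively makes $T$ queries, each returning $\bm{Vu}$ or $\bm V^\He\bm u$ for a vector $\bm u$ of its choice. It then outputs a message, whose codeword we denote by $\hat{\bm x}$. All its operations may be arbitrary measurable, randomized maps. It is \emph{transform-limited} if $T=o(N)$.
\end{definition}

The class contains OAMP, AMP and memory AMP \cite{MAMP}, with any decoder and $o(N)$ iterations. A code \emph{serves} $\cF$ if, for every member of $\cF$, some transform-limited receiver has block error probability tending to zero. The receiver always knows which member is in use.

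For $s>0$ and $\rho>0$, define
\begin{subequations}
\begin{align}
G_\mu(s)&=\int\frac{d\mu(\lambda)}{s+\lambda},\qquad
\gamma_\mu(s)=\frac1{G_\mu(s)}-s,\\
h_\mu(\rho)&=\sup\Big\{\frac1{s+\rho}:\ s>0,\ \rho\le\gamma_\mu(s)\Big\},\label{Eqn:h}
\end{align}
\end{subequations}
with $\sup\emptyset=0$. In the notation of \cite{LLP}, $\gamma_\mu(s)=\gamma_{\rm SE}(1/s)$ and $h_\mu$ is the LE curve $\eta_{\rm SE}^{-1}$. The Cauchy--Schwarz inequality gives $\gamma_\mu'\ge0$, and $h_\mu$ is non-increasing. If $\mu$ lies in $[0,B]$, then $0\le\gamma_\mu\le B$, so $h_\mu(\rho)=0$ for $\rho>B$.

\section{Area Properties of a Family of LUISs}

Define the \emph{common area} of a family by
\begin{equation}\label{Eqn:area}
\cA(\cF)=\int_0^\infty\min\Big\{\phi(\rho),\ \inf_{\mu\in\cF}h_\mu(\rho)\Big\}\,d\rho.
\end{equation}
We write $\cA(\mu)$ and $\cA(\mu,\nu)$ for families of one and two members. When the fixed point is unique, $\cA(\mu)$ is the area $A_{\rm ADGO}$ of \cite[Theorem 1]{LLP}, that is, the replica constrained capacity. Let
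\[
c_\mu(t)=\int\frac{\lambda}{1+t\lambda}\,d\mu(\lambda).
\]

\begin{lemma}[Common Area]\label{Lem:area}
Under the power constraint,
\begin{equation}\label{Eqn:areaG}
\cA(\cF)=\int_0^1\inf_{\mu\in\cF}c_\mu(t)\,dt.
\end{equation}
Under either constraint, if $\mu,\nu$ lie in $[0,B]$ and $t_0=\phi(B)$,
\begin{equation}\label{Eqn:symdiff}
\cA(\mu)+\cA(\nu)-2\cA(\mu,\nu)\ge\int_0^{t_0}|c_\mu-c_\nu|\,dt.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Use coordinates $(\rho,t)$ on the $(\rho,v)$ chart, with $v=t/(1+t\rho)$. The area element is $d\rho\,dt/(1+t\rho)^2$. Since $\gamma_\mu$ is monotone, the region in \eqref{Eqn:area} is, up to a null set, given by $v\le\phi(\rho)$ and $\rho\le\inf_\mu\gamma_\mu(1/t)$. Also
\[
\int_0^{\gamma_\mu(1/t)}\frac{d\rho}{(1+t\rho)^2}
=\frac{\gamma_\mu(1/t)}{1+t\gamma_\mu(1/t)}=c_\mu(t).
\]
Under the power constraint, $v\le\phi(\rho)$ means $t\le1$, which gives \eqref{Eqn:areaG}. The left side of \eqref{Eqn:symdiff} is the area of the symmetric difference of two regions. For $t\le t_0$ and $\rho\le B$, the condition $v\le\phi(\rho)$ is automatic, which gives \eqref{Eqn:symdiff}.
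\end{IEEEproof}

Lemma~\ref{Lem:area} has the following consequences.
\begin{itemize}
\item Under the power constraint, $\cA(\mu)=C(\mu)$.
\item The right side of \eqref{Eqn:areaG} bounds $\cA(\cF)$ from above for every constellation.
\item The Taylor coefficients of $c_\mu$ at $0$ give the moments of $\mu$. Hence any two different spectra with $\cA(\mu)=\cA(\nu)$ have $\cA(\mu,\nu)<\cA(\mu)$, under either constraint.
\end{itemize}

We next evaluate two families. For $\beta\ge1$ and $C>0$, let $\mu_\beta$ have mass $1/\beta$ at $\lambda_\beta=e^{\beta C}-1$ and the remaining mass at $0$. It describes a matrix with orthogonal rows of equal norm, load $\beta$ and Gaussian capacity $C$.

\begin{theorem}[Unknown Load]\label{The:load}
Let $\beta>1$ and $t^*=(\lambda_1^{-1}-\beta\lambda_\beta^{-1})/(\beta-1)$. Under the power constraint,
\begin{equation}\label{Eqn:load}
\cA(\mu_1,\mu_\beta)=C+\log(1+t^*\lambda_1)-\tfrac1\beta\log(1+t^*\lambda_\beta).
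\end{equation}
In particular, $\cA(\mu_1,\mu_2)=C-\log\cosh(C/2)$. If $\beta\lambda_1\ge1$, then $\cA(\mu_1,\mu_\beta)\le[1+\log(\beta\lambda_1)]/\beta$, which tends to $0$ as $\beta\to\infty$.
\end{theorem}
\begin{IEEEproof}
The reciprocals of the two functions in \eqref{Eqn:areaG} are $t+\lambda_1^{-1}$ and $\beta(t+\lambda_\beta^{-1})$. They agree only at $t^*$. Both functions integrate to $C$, so $0<t^*<1$. Integrating $c_{\mu_1}$ below $t^*$ and $c_{\mu_\beta}$ above it gives \eqref{Eqn:load}. For $\beta=2$, substitute $t^*=1/(e^C+1)$. The last bound is the integral of $\min\{\lambda_1,1/(\beta t)\}$ over $[0,1]$.
\end{IEEEproof}

\begin{theorem}[Bounded Condition Number]\label{The:kappa}
Let $\kappa\ge2$ and $C\ge2\log\kappa$. Let $\cF$ consist of all $\mu$ with $C(\mu)\ge C$ that lie in $[\lambda,\kappa^2\lambda]$ for some $\lambda>0$. Under the power constraint,
\[
\log\kappa-\log\log\kappa-3\le C-\cA(\cF)\le\log\kappa+1.
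\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{App:kappa}.
\end{IEEEproof}

\section{Achievable Rates with an Unknown Spectrum}

\subsection{Necessity of the Curve Condition}

In \cite{LLP}, the decoder curve must lie below the LE curve because SE would otherwise stop at a fixed point. The next lemma derives this condition, for all transform-limited receivers, without assuming SE.

\begin{lemma}[Curve Condition]\label{Lem:key}
Fix $0<\Delta<\rho$ and $\eps>0$. For any code with $\|\bm x\|^2\le P_0N$ and any transform-limited receiver on a system with spectrum $\mu$,
\[
\Pr\big\{\hat{\bm x}=\bm x,\ D_{\bm x}(\rho)>h_\mu(\rho-\Delta)+\eps\big\}\to0.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{App:key}.
\end{IEEEproof}

The slope $D_{\bm x}$ depends on the code alone. The conditions from different spectra therefore constrain the same curve.

\subsection{Optimal Common Rate}

\begin{theorem}[Common Rate]\label{The:main}
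Let $\cF$ be a family.
\begin{itemize}
\item[(a)] Under either constraint, a code of rate $R$ that serves $\cF$ has $R\le\cA(\cF)$.
\item[(b)] Under the power constraint, let $\cF$ be finite and $R>\cA(\cF)$. For any code of rate $R$ and any transform-limited receivers, the block error probabilities obey $\liminf_N\sum_{\mu\in\cF}P_e(\mu)\ge1$.
\item[(c)] Under the power constraint, for every $R<\cA(\cF)$ some code of rate $R$ serves $\cF$, with a number of transforms that does not depend on $N$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) Choose a member of $\cF$ and $B>0$ with $\bm\Lambda\preceq B\bm I$. Its output can be simulated from $\bm r=\sqrt B\bm x+\bm z$: draw $\bm V$, form $(\bm\Lambda/B)^{1/2}\bm{Vr}$, and add independent noise. Fano's inequality gives $\E\{i_{\bm x}(B)\}\ge R-o(1)$.

Let $g$ be the non-increasing integrand of \eqref{Eqn:area}, and let $\Delta=B/m$ for an integer $m\ge3$. By \eqref{Eqn:mod}, the slopes $D_{\bm x}(k\Delta)$ are bounded uniformly in $N$. Lemma~\ref{Lem:key} for each $\mu\in\cF$, together with \eqref{Eqn:mean}, therefore gives
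\[
\limsup_N\E\{D_{\bm x}(k\Delta)\}\le g((k-1)\Delta),\qquad k\ge2.
\]
For $k=0,1$, \eqref{Eqn:mean} gives the bound $1$. Summing over $k<m$,
\begin{equation}\label{Eqn:sum}
R\le2\Delta+\Delta\sum_{k\ge1}g(k\Delta)\le2\Delta+\cA(\cF).
\end{equation}
Now let $m\to\infty$.

(b) Let $B$ bound all members. Call a message \emph{good for $\mu$} if its codeword satisfies $i_{\bm x}(B)\ge R-\eps$ and
\begin{align*}
D_{\bm x}(k\Delta)&\le\phi(k\Delta)+\eps, &&0\le k<m,\\
D_{\bm x}(k\Delta)&\le h_\mu((k-1)\Delta)+\eps, &&2\le k<m.
\end{align*}
The probability of decoding correctly while any one condition fails tends to zero. For the first, use the simulation above, \eqref{Eqn:conc}, and the bound of \cite{VerduHan}: correct decoding with $\imath_B\le N(R-\eps/2)$ has probability at most $e^{-N\eps/2}$. For the second, use Lemma~\ref{Lem:est} of Appendix~\ref{App:key} with $\rho'=0$, $\tilde{\bm x}=\bm0$ and $v=1$. For the third, use Lemma~\ref{Lem:key}. Hence
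\[
P_e(\mu)\ge\Pr\{\text{the message is not good for }\mu\}-o(1).
\]
If a message were good for every $\mu$, summing as in \eqref{Eqn:sum} would give $R-\eps\le2\Delta+\cA(\cF)+B\eps$. This is false for small $\eps$ and $\Delta$. So the probabilities on the right sum to at least one.

(c) See Appendix~\ref{App:ach}.
\end{IEEEproof}

In the setting of (b), a linear number of transforms is necessary. There is a $c>0$ such that, for all large $N$, any code and any receivers with at most $cN$ transforms have $\sum_\mu P_e(\mu)\ge1/2$. Otherwise a diagonal sequence would contradict (b).

With $N$ transforms, the receiver learns $\bm V$ and can use ML decoding. Random Gaussian coding and the selection argument in Appendix~\ref{App:ach} then achieve every rate below the compound capacity $\inf_\mu C(\mu)$. Theorems~\ref{The:load} and \ref{The:kappa} thus measure a loss caused entirely by the restriction on the receiver.

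\subsection{Number of Codes Needed}

Suppose that the receiver may select a code from a library and feed back its index. Fix $0<\lambda_-<\lambda_+$. Let $J(\eps)$ be the smallest size of a library in which every $\mu$ on $[\lambda_-,\lambda_+]$ is served by a code of rate at least $\cA(\mu)-\eps$. We put $J(\eps)=\infty$ if no finite library exists.

\begin{theorem}[Library Size]\label{The:library}
As $\eps\to0$, $\log J(\eps)=\Theta(\log^2(1/\eps))$ under the power constraint. The lower bound also holds under every constellation constraint. The constants depend only on the interval and the constraint.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{App:library}.
\end{IEEEproof}

With ML decoding under the power constraint, it suffices to quantize $C(\mu)$, which takes $O(1/\eps)$ codes.

\section{Numeric Results}

Table~\ref{Tab} evaluates \eqref{Eqn:load}. By Theorem~\ref{The:main}, each entry is the supremum of the rates of all power-constrained codes that serve both systems. For example, at a capacity of $4$ bits, not knowing whether the load is $1$ or $2$ costs $1.09$ bits per symbol.

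\begin{table}[h]
\centering
\caption{Best common rate for loads $1$ and $\beta$ (bits per symbol)}\label{Tab}
\begin{tabular}{c|ccccc}
\hline
Capacity of each system & 1 & 2 & 4 & 6 & 8\\
\hline
$\beta=1.5$ & 0.96 & 1.83 & 3.41 & 4.84 & 6.22\\
$\beta=2$ & 0.92 & 1.68 & 2.91 & 3.98 & 4.99\\
$\beta=4$ & 0.76 & 1.20 & 1.79 & 2.31 & 2.81\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

A coded LUIS was considered in which the spectrum is unknown at the transmitter. For receivers that apply the Haar factor $o(N)$ times, the rate is limited by the area common to all the OAMP transfer charts, and the limit is exact under a power constraint. In this class, no code design or decoder removes the dependence of curve matching on the spectrum. For a fixed finite constellation we have proved only the converse, and we do not claim that the common area is achievable.

\appendices

\section{Proof of Lemma~\ref{Lem:key}}\label{App:key}

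We write $\varphi_v$ for the density of $\CN(\bm0,v\bm I)$ in the dimension of its argument.

\subsection{Estimates Bound Slopes}

\begin{lemma}\label{Lem:est}
Let $0\le\rho'\le\rho$ and $v\ge0$. Let $\tilde{\bm x}$ be a function of $\bm r=\sqrt{\rho'}\bm x+\bm z$ and of randomness independent of $(\bm x,\bm z)$. For $N\ge N_0$, the event
\[
\|\bm x-\tilde{\bm x}\|^2\le Nv,\qquad D_{\bm x}(\rho)>\frac{v}{1+(\rho-\rho')v}+\eps
\]
has probability at most $e^{-cN}$. Here $c>0$ and $N_0$ depend only on $\eps,\Delta,P_0$ and upper bounds for $\rho$ and $v$.
\end{lemma}
\begin{IEEEproof}
Put $a=\rho-\rho'$ and $u=v/(1+av)$. Take two more observations $\bm r_1=\sqrt a\,\bm x+\bm z_1$ and $\bm r_2=\sqrt\Delta\,\bm x+\bm z_2$ with independent noises. The estimate $\bm x_1=\tilde{\bm x}+u\sqrt a(\bm r_1-\sqrt a\,\tilde{\bm x})$ has error
\[
\bm d=\bm x-\bm x_1=(1-ua)(\bm x-\tilde{\bm x})-u\sqrt a\,\bm z_1,
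\]
and $(1-ua)^2v+u^2a=u$. Let $q=\varphi_1(\bm r_2-\sqrt\Delta\,\bm x_1)$. On $\{\|\bm x-\tilde{\bm x}\|^2\le Nv\}$, Gaussian and chi-square tail bounds give
\[
\log\frac{p(\bm r_2|\bm x)}{q}=\Delta\|\bm d\|^2+2\sqrt\Delta\,{\rm Re}\,\bm z_2^\He\bm d\le N\Delta\Big(u+\frac\eps4\Big)
\]
outside an event of exponentially small probability. The ratio $q/p(\bm r_2|\bm r,\bm r_1)$ has mean one. By Markov's inequality, its logarithm is at most $N\Delta\eps/4$ outside another such event. Adding the two bounds,
\[
\log\frac{p(\bm r,\bm r_1,\bm r_2|\bm x)}{p(\bm r,\bm r_1,\bm r_2)}-\log\frac{p(\bm r,\bm r_1|\bm x)}{p(\bm r,\bm r_1)}\le N\Delta\Big(u+\frac\eps2\Big).
\]
Given $\bm x$, the two terms are distributed as $\imath_{\rho+\Delta}$ and $\imath_\rho$. Apply \eqref{Eqn:conc} to each with tolerance $N\Delta\eps/4$.
\end{IEEEproof}

\subsection{Trajectory of a Receiver}

By fixing its randomness, we may take the receiver to be deterministic. Each query yields a pair $(\bm e_j,\bm f_j)$ with $\bm f_j=\bm{Ve}_j$. By Gram--Schmidt, we may take both sequences orthonormal; a redundant query is replaced by an arbitrary new one. We add a query of $\hat{\bm x}$, so that $\hat{\bm x}$ lies in the span of the $\bm e_j$. We also insert dummy queries so that the receiver chooses $\bm f_j$ for odd $j$ and $\bm e_j$ for even $j$. The total number of queries is still $T=o(N)$. Define
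\[
b_j=\frac{\bm e_j^\He\bm x}{\sqrt N},\qquad v_j=\frac{\|\bm x\|^2}{N}-\sum_{i\le j}|b_i|^2.
\]
Correct decoding implies $v_T=0$. Up to the first zero of $v_j$, and with $1/0=\infty$, split $1/v_j=s_j+\rho_j$ as
\[
\rho_j=\!\sum_{i\le j,\ i\text{ odd}}\frac{|b_i|^2}{v_{i-1}v_i},\quad
s_j=\frac1{v_0}+\!\sum_{i\le j,\ i\text{ even}}\frac{|b_i|^2}{v_{i-1}v_i},
\]
where the sums start at $i=1$. The next lemma says that $\rho_j$ acts as the SNR collected about $\bm x$, and $s_j$ as the precision collected about $\bm{Vx}$.

\begin{lemma}\label{Lem:traj}
Fix $v_*,\eps,\rho,\Delta>0$. With probability tending to one, the following hold for $j=0$ and for all $1\le j\le T$ with $v_{j-1}\ge v_*$.
\begin{itemize}
\item[(i)] If $j$ is even and $\rho_j\le\rho$, then $D_{\bm x}(\rho)\le1/(s_j+\rho)+\eps$.
\item[(ii)] If $j$ is odd, then $v_j\ge G_\mu(s_j)-\eps$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
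Note that $1/(s_j+\rho)=v_j/(1+(\rho-\rho_j)v_j)$. The case $j=0$ follows from Lemma~\ref{Lem:est} with $\rho'=0$, $\tilde{\bm x}=\bm0$ and $v$ on a finite grid. Fix $j\ge1$ and put $n=j-1$. We compare the true law with reference laws in which every answer comes from a Gaussian observation. All $o(\cdot)$ terms are uniform in $j$ and in the net point chosen below.

\emph{Step 1 (Splitting the noise).} Let $\delta=T/N$, so $1/N\le\delta\to0$. For large $N$, we can write \eqref{Eqn:model} as
\[
\bm w=\bm{Vx}+\bm\zeta,\qquad\bm y=\bm\Lambda^{1/2}\bm w+\bm n',
\]
with independent $\bm\zeta\sim\CN(\bm0,\delta\bm I)$ and $\bm n'\sim\CN(\bm0,\bm I-\delta\bm\Lambda)$. We discard, once for all $j$, the event $\|\bm\zeta\|^2>2\delta N$, whose probability tends to zero. Define $b_i',v_i'$ from $\bm w$ and the $\bm f_i$ in the same way as $b_i,v_i$ from $\bm x$ and the $\bm e_i$. Since $\bm f_i^\He\bm{Vx}=\bm e_i^\He\bm x$, the \emph{profiles} $(v_0,b_1,\dots,b_j)$ and $(v_0',b_1',\dots,b_j')$ differ by $O(\sqrt\delta)$ in Euclidean norm.

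\emph{Step 2 (A net).} The set of profiles with $v_0\le P_0$, $v_n\ge v_*$ and $v_j\ge0$ contains a $\sqrt\delta$-net of size $(O(1)/\sqrt\delta)^{2T+1}=e^{o(N)}$. Fix a net point, and mark the quantities computed from it with tildes. Let
\[
\omega=\big(\bm x,\bm w,\bm y,(\bm e_i,\bm f_i)_{i\le n}\big).
\]
This determines the $j$th query vector, and hence $b_j$ if $j$ is even and $b_j'$ if $j$ is odd. Let $\mathcal E$ be the event that both profiles are within $K\sqrt\delta$ of the net point, where the coordinate $b_j'$ is omitted for even $j$ and $b_j$ is omitted for odd $j$. Then $\mathcal E$ depends only on $\omega$. For a suitable constant $K$, if $v_n\ge v_*$, then $\mathcal E$ occurs for the net point nearest to $(v_0,b_1,\dots,b_j)$.

By Cauchy--Schwarz, each $v_i$ is Lipschitz in the profile, with a constant independent of $T$. So are $\rho_n$ and $s_n$ when $v_n\ge v_*/2$.

\emph{Step 3 (The true law).} Fix $\bm y$ and run the receiver with an independent Haar matrix. Each answer is then uniform on the unit sphere orthogonal to the earlier vectors on its side. Given the first $n$ pairs, $\bm V$ is Haar between the two orthogonal complements. These facts follow by induction from unitary invariance, as in \cite{Rangan,Takeuchi}. Call this law of the pairs $\mathsf N(\cdot|\bm y)$.

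With respect to the measure $P(d\bm x)\,d\bm w\,P(d\bm y|\bm w)\,\mathsf N(\cdot|\bm y)$, the true law of $\omega$ has density
\begin{align*}
p&=\E\{\varphi_\delta(\bm w-\bm{Vx})\,|\,\bm{Ve}_i=\bm f_i,\ i\le n\}\\
&\le(\pi\delta)^{-n}\,\E\{\varphi_\delta(\bm w_\perp-\sqrt{Nv_n}\,\bm\xi)\}.
\end{align*}
Here $\bm x$ and $\bm w$ are held fixed. The vector $\bm w_\perp$ is the projection of $\bm w$ on $\{\bm f_1,\dots,\bm f_n\}^\perp$, which has dimension $d=N-n$, and $\bm\xi$ is uniform on the unit sphere of that space.

We thicken the sphere to a shell. The inequality $\|\bm a+\bm a'\|^2\le(1+1/N)(\|\bm a\|^2+N\|\bm a'\|^2)$ shows that
\[
\varphi_\delta(\bm a)\le e^2\varphi_{\delta(1+1/N)}(\bm a+\bm a')\quad\text{if }\|\bm a'\|^2\le\delta/N.
\]
Average this over the shell with inner radius $\sqrt{Nv_n}$ and thickness $\sqrt{\delta/N}$. The last expectation is then at most $e^2$ divided by the volume of the shell. That volume is at least
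\[
\frac{(\pi Nv_n)^d}{d!}\cdot\frac{2d\sqrt\delta}{N\sqrt{v_n}}.
\]
By Stirling's formula and $T\log(1/\delta)=o(N)$,
\begin{equation}\label{Eqn:p}
p\le e^{o(N)}(\pi e\tilde v_n)^{-N}\quad\text{on }\mathcal E.
\end{equation}

\emph{Step 4 (The reference law).} Define a law $Q$ as follows. Draw $\bm x$ from the code and $\bm w\sim\CN(\bm0,\tilde v_0\bm I)$ independently, and draw $\bm y$ from $P(\cdot|\bm w)$. For $i\le n$, let
\[
\theta_i=\tilde b_i^*/\sqrt{\tilde v_{i-1}\tilde v_i}
\]
and take independent $\bm g_i\sim\CN(\bm0,\bm I)$. Run the receiver with the following answers.
\begin{itemize}
\item For odd $i$, $\bm e_i$ is the normalized projection of $\theta_i\bm x+\bm g_i$ on $\{\bm e_1,\dots,\bm e_{i-1}\}^\perp$.
\item For even $i$, $\bm f_i$ is the normalized projection of $\theta_i\bm w+\bm g_i$ on $\{\bm f_1,\dots,\bm f_{i-1}\}^\perp$.
\end{itemize}
With respect to the measure in Step 3, $Q$ has density $q=\varphi_{\tilde v_0}(\bm w)\prod_{i\le n}L_i$. For odd $i$, polar coordinates give
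\[
L_i=\E_\varrho\exp\big(2\varrho\sqrt N\,{\rm Re}(\theta_ib_i)-N|\theta_i|^2v_{i-1}\big),
\]
where $\varrho$ is the norm of a standard Gaussian vector in $\mathbb C^{N-i+1}$. For even $i$, replace $b_i,v_{i-1}$ by $b_i',v_{i-1}'$, here and below.

The relative entropy of $k\varrho$ with respect to $\varrho$ is at most $N(k^2-1-\log k^2)$. Change measure with $k^2=\tilde v_{i-1}/\tilde v_i$ and apply Jensen's inequality. With $\alpha_i=\E\{\varrho\}/\sqrt N=1-o(1)$, we get
\begin{multline*}
\frac{\log L_i}{N}\ge\log\frac{\tilde v_{i-1}}{\tilde v_i}\\
+\frac1{\tilde v_i}\Big[2\alpha_i{\rm Re}(\tilde b_i^*b_i)-|\tilde b_i|^2\Big(1+\frac{v_{i-1}}{\tilde v_{i-1}}\Big)\Big].
\end{multline*}
On $\mathcal E$, the bracket has modulus at most $2|\tilde b_i||b_i-\tilde b_i|+o(1)|\tilde b_i|^2$. These terms sum to $o(1)$ by Cauchy--Schwarz, and $\tilde v_i\ge v_*$. The logarithms telescope. Also $\varphi_{\tilde v_0}(\bm w)=e^{o(N)}(\pi e\tilde v_0)^{-N}$ on $\mathcal E$. Thus $q\ge e^{-o(N)}(\pi e\tilde v_n)^{-N}$ there. With \eqref{Eqn:p}, every event $\mathcal B$ determined by $\omega$ satisfies
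\begin{equation}\label{Eqn:dom}
\Pr\{\mathcal B\cap\mathcal E\}\le e^{o(N)}Q\{\mathcal B\cap\mathcal E\}.
\end{equation}

\emph{Step 5 (Even $j$).} Let $\tilde{\bm x}=\sqrt N\sum_{i\le j}\tilde b_i\bm e_i$. Under $Q$, it depends on $\bm x$ only through the observations $\theta_i\bm x+\bm g_i$ with odd $i\le n$. These are equivalent to independent noise and one Gaussian observation at SNR $\sum_{i\text{ odd}}|\theta_i|^2=\tilde\rho_n$. On $\mathcal E$, we have $\|\bm x-\tilde{\bm x}\|^2\le Nv$ for a deterministic $v=\tilde v_j+o(1)$.

Suppose that (i) fails and the net point is the nearest one. Then $\tilde\rho_n=\rho_j+o(1)$, so $\bar\rho=\max\{\rho,\tilde\rho_n\}=\rho+o(1)$. By \eqref{Eqn:mod},
\[
D_{\bm x}(\bar\rho)>\frac{v}{1+(\bar\rho-\tilde\rho_n)v}+\frac\eps2
\]
for large $N$. By Lemma~\ref{Lem:est}, the intersection of this event with $\mathcal E$ has $Q$-probability at most $e^{-cN}$.

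\emph{Step 6 (Odd $j$).} Let $\tilde{\bm w}=\sqrt N\sum_{i\le j}\tilde b_i\bm f_i$. Under $Q$, condition on $\bm x$, $\bm y$, the $\bm g_i$ with odd $i$, and the $\theta_i\bm w+\bm g_i$ with even $i$. This fixes $\tilde{\bm w}$ and leaves $\bm w$ Gaussian with covariance
\[
\big(\tilde s_n\bm I+\bm\Lambda(\bm I-\delta\bm\Lambda)^{-1}\big)^{-1}.
\]
This diagonal matrix has entries at most $P_0$ and normalized trace $G_\mu(\tilde s_n)+o(1)$. A complex Gaussian $Z$ of variance $\sigma^2$ and any mean has $\E\{e^{-u|Z|^2}\}\le1/(1+u\sigma^2)$ for $u>0$. A Chernoff bound therefore gives
\[
Q\big\{\|\bm w-\tilde{\bm w}\|^2<N(G_\mu(\tilde s_n)-\eps/2)\big\}\le e^{-cN}.
\]
If (ii) fails and the net point is the nearest one, this event occurs. Indeed, $\|\bm w-\tilde{\bm w}\|^2/N=v_j+o(1)$ and $\tilde s_n=s_j+o(1)$.

Finally, apply \eqref{Eqn:dom} to the events in Steps 5 and 6, and sum over the $e^{o(N)}$ choices of $j$ and the net point.
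\end{IEEEproof}

\subsection{Completion of the Proof}

Apply Lemma~\ref{Lem:traj} with $v_*=\eps/2$ and tolerance
\[
\eps'=\min\{\eps/2,\ \Delta/(v_*^{-1}+\rho)^2\}.
\]
Suppose that its conclusions hold and $\hat{\bm x}=\bm x$. Since $v_T=0$, there is a first index $\tau$ with $v_\tau<v_*$. Let $j$ be the last even index with $j\le\tau$ and $\rho_j\le\rho$, and put $u=1/(s_j+\rho)$. By (i), $D_{\bm x}(\rho)\le u+\eps'$. If $u<v_*$, we are done.

Otherwise $v_j\ge u\ge v_*$, so $j<\tau$ and $s_j\le1/v_*$. We claim that $\rho_{j+1}>\rho$. If not, then $v_{j+1}\ge u\ge v_*$ because $s_{j+1}=s_j$. Hence $j+2\le\tau$ and $\rho_{j+2}=\rho_{j+1}\le\rho$, which contradicts the choice of $j$.

Thus $v_{j+1}<u$, and (ii) gives
\[
G_\mu(s_j)\le\frac1{s_j+\rho}+\eps'\le\frac1{s_j+\rho-\Delta}.
\]
This says that $\rho-\Delta\le\gamma_\mu(s_j)$. By \eqref{Eqn:h}, $u\le h_\mu(\rho-\Delta)$, and Lemma~\ref{Lem:key} follows.

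\section{Proof of Theorem~\ref{The:main}(c)}\label{App:ach}

Let $\underline c=\inf_{\mu\in\cF}c_\mu$. It is bounded and non-increasing, and $t\underline c(t)$ is non-decreasing. We may assume $\cA(\cF)>0$, and then $\underline c>0$ on $(0,1]$. For $P<1$ and an integer $L$, put $p=P/L$ and $t_l=(L-l+1)p$. By \eqref{Eqn:areaG}, we can choose $P$, $L$ and rates $0<R_l<p\,\underline c(t_l)$ with $\sum_lR_l>R$.

Send $\bm x=\bm x_1+\dots+\bm x_L$, where layer $l$ uses an independent codebook of $\lceil e^{NR_l}\rceil$ vectors drawn from $\CN(\bm0,p\bm I)$. A sum that violates the power constraint is replaced by $\bm0$ and counted as an error. This has vanishing probability.

Having decoded the earlier layers, the receiver uses two transforms to compute
\[
\bm r=\bm V^\He\bm\Lambda^{1/2}(\bm I+t_l\bm\Lambda)^{-1}\Big(\bm y-\bm\Lambda^{1/2}\bm V\sum_{k<l}\bm x_k\Big).
\]
It selects the vector of layer $l$ with the largest squared cosine with $\bm r$. To bound the probability of a first error, we use the true earlier layers in this formula. The law of large numbers gives, in probability,
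\[
\frac{\|\bm x_l\|^2}N\to p,\quad\frac{\bm x_l^\He\bm r}N\to p\,c_\mu(t_l),\quad\frac{\|\bm r\|^2}N\to c_\mu(t_l).
\]
The squared cosine of the true vector thus tends to $p\,c_\mu(t_l)$. Any other vector of the layer is isotropic and independent of $\bm r$. Its squared cosine exceeds $z$ with probability $(1-z)^{N-1}\le e^{-(N-1)z}$. By the union bound, the average error probability vanishes on every system with
\begin{equation}\label{Eqn:layer}
p\,c_\mu(t_l)>R_l,\qquad l=1,\dots,L.
\end{equation}

It remains to select one code for all of $\cF$. Consider the spectra that satisfy \eqref{Eqn:layer} and have finitely many atoms, with rational positions and masses. There are countably many; fix one system for each. If $k_N\to\infty$ slowly enough, the sum of the average error probabilities on the first $k_N$ of them tends to zero. Some deterministic code therefore serves them all.

Now let $\mu\in\cF$. Shift its quantile function slightly to the right and round it down to a rational step function, strictly where it is positive. If the changes are small, the resulting spectrum still satisfies \eqref{Eqn:layer}. For large $N$, the sorted eigenvalues of the actual system dominate those of the chosen system. The receiver simulates the latter by scaling the entries of $\bm y$ and adding noise. The sorting permutation is absorbed into the Haar matrix.

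\section{Proof of Theorem~\ref{The:kappa}}\label{App:kappa}

Let $L=2\log\kappa>1$. Put $t=e^{-u}$ and $a_\mu(u)=tc_\mu(t)<1$, so that $\cA(\cF)=\int_0^\infty\inf_\mu a_\mu(u)\,du$.

\emph{Upper bound on the loss.} Fix $\mu\in\cF$ and $u\ge0$. Write $a=a_\mu(u)$ and $W=\log(1+t\lambda)$ with $\lambda\sim\mu$. Then $W=w+X$ for a constant $w\ge0$ and a random variable $X\in[0,L]$. Let $a'=\E\{1-e^{-X}\}$. Since $1-a=e^{-w}(1-a')$, we have $a'\le a$ and $w+a'\le-\log(1-a)$. Also $X\le(1+L)(1-e^{-X})$. Hence
\[
\E\{W\}\le w+(1+L)a'\le La-\log(1-a)\equiv\psi(a).
\]
As $\log(1+\lambda)\le u+W$, it follows that $\psi(a_\mu(u))\ge C-u$. The function $\psi$ is increasing. So, for $z\in(0,1)$, we have $\inf_\mu a_\mu(u)\ge z$ whenever $0\le u\le C-\psi(z)$. Therefore
\[
\cA(\cF)\ge\int_0^1(C-\psi(z))\,dz=C-L/2-1.
\]

\emph{Lower bound on the loss.} Let $u_0=C+\log L\ge L$. For $u\in[u_0-L,u_0]$, put mass $p=(u_0-u)/L$ at $e^{u+L}/L$ and the rest at $e^u/L$. This spectrum belongs to $\cF$ because $\int\log\lambda\,d\mu=C$. It has $a_\mu(u)\le p+1/L$. For $u>u_0$, the point mass at $e^C$ gives $a_\mu(u)\le e^{C-u}$. For $u<u_0-L$, use $a_\mu\le1$. Integrating,
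\[
\cA(\cF)\le(u_0-L)+(L/2+1)+1/L.
\]
Thus $C-\cA(\cF)\ge L/2-\log L-2\ge\log\kappa-\log\log\kappa-3$.

\section{Proof of Theorem~\ref{The:library}}\label{App:library}

The order $\log^2(1/\eps)$ is the familiar metric entropy of classes of analytic functions \cite{KT}. We give direct estimates for the functions $c_\mu$. Let $B=\lambda_+$ and $t_0=\phi(B)$.

\emph{Lower bound.} If one code of the library is used for both $\mu$ and $\nu$, then Theorem~\ref{The:main}(a) and \eqref{Eqn:symdiff} give
\begin{equation}\label{Eqn:close}
\int_0^{t_0}|c_\mu-c_\nu|\,dt\le2\eps.
\end{equation}
Take $n\ge2$ equally spaced points $k_1,\dots,k_n$ spanning $[1/\lambda_+,1/\lambda_-]$, and let $\ell$ be the length of this interval. Let $\mu,\nu$ be supported on the points $1/k_i$, with mass differences $d_i$. Then
\[
c_\mu(t)-c_\nu(t)=\sum_i\frac{d_i}{t+k_i}=\frac{F(t)}{\prod_i(t+k_i)}
\]
for a polynomial $F$ of degree less than $n$. We have $d_i=F(-k_i)/\prod_{l\ne i}(k_l-k_i)$, and
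\[
\prod_{l\ne i}|k_l-k_i|=\frac{\ell^{n-1}(i-1)!\,(n-i)!}{(n-1)^{n-1}}\ge\Big(\frac\ell{2e}\Big)^{n-1}.
\]
Expand $F$ in Legendre polynomials on $[0,t_0]$. The bounds $|P_l(z)|\le1$ for $|z|\le1$ and $|P_l(z)|\le(2|z|)^l$ for real $|z|\ge1$ give $|F(-k_i)|\le e^{O(n)}\int_0^{t_0}|F|\,dt$. Hence there is a constant $K>1$ with
\[
\max_i|d_i|\le K^n\int_0^{t_0}|c_\mu-c_\nu|\,dt.
\]
Take $n=\lfloor\log(1/\eps)/(3\log K)\rfloor$, and let the masses be multiples of $1/m$ with $m=\lfloor\eps^{-1/2}\rfloor$. For any two different such spectra, the integral is at least $\eps^{5/6}$. This violates \eqref{Eqn:close} for small $\eps$. Each of them therefore needs its own code, and
\[
J(\eps)\ge\binom{m+n-1}{n-1}\ge\Big(\frac mn\Big)^{n-1}=e^{\Omega(\log^2(1/\eps))}.
\]

\emph{Upper bound.} Write $\lambda=B(1+\xi)/2$ with $|\xi|\le1$. For $t\in[0,1]$,
\[
\frac\lambda{1+t\lambda}=\frac{B(1+\xi)}{2+tB}\sum_{k\ge0}\Big(\frac{-tB\xi}{2+tB}\Big)^k.
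\]
The ratio of this series is at most $B/(B+2)<1$ in modulus. Quantize the first $O(\log(1/\eps))$ moments of $\xi$ with a step equal to a small constant times $\eps$. This divides the spectra into $e^{O(\log^2(1/\eps))}$ cells, within each of which the functions $c_\mu$ differ by at most $\eps/2$ on $[0,1]$. By \eqref{Eqn:areaG}, a cell $\cF$ has $\cA(\cF)\ge\cA(\mu)-\eps/2$ for all $\mu\in\cF$. Theorem~\ref{The:main}(c) supplies one code of rate $\cA(\cF)-\eps/2$ for each cell.

\end{document}
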